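# Adaptive resource allocation with a moving budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker repeatedly splits a budget between $K$ resources with unknown concave returns, and observes noisy marginal returns. For a constant budget, Fontaine, Mannor and Perchet showed that the average regret is of order $T^{-\min(\beta,2)/2}$, where $\beta$ is the Łojasiewicz exponent of the problem. We ask what happens when the budget changes arbitrarily between stages. Up to logarithmic factors, the optimal rate becomes $T^{-\beta/(\beta+1)}$ for $\beta\le 2$ and $T^{-\beta/3}$ for $2\le\beta\le3$. The threshold for logarithmic cumulative regret thus moves from $\beta=2$ to $\beta=3$. One parameter-free algorithm attains all these rates. It does so for any sequence of convex feasible sets, and its dependence on $K$ and on the Łojasiewicz constant is then optimal too. When only the budget moves and $\beta\le2$, a variant replaces the factor $K$ by $\ln K$.

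**Keywords:** Resource allocation, stochastic optimization, Łojasiewicz inequality, changing constraints

## 1. Introduction

In many applications of resource allocation, the amount to be divided is imposed from outside and keeps changing. A grid operator dispatches the current load between generators, a server farm shares the incoming traffic, and a broker splits orders of varying size. The returns of the resources are stable in these examples, but the same optimization problem may never occur twice.

Fontaine, Mannor and Perchet (2020) studied sequential allocation with diminishing returns, noisy gradient feedback and a budget equal to 1 at every stage. Their algorithm nests binary searches along a tree of resources. It adapts to an unknown Łojasiewicz exponent $\beta$ and has average regret $T^{-\min(\beta,2)/2}$, up to a power of $\log T$ that grows with $K$. Moving budgets are already implicit in their work. Their *inductive* Łojasiewicz condition is stated for every budget, and each inner node of their tree receives a sequence of budgets from its parent, starting a new search for each one.

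In this paper we ask which rates the same condition gives when the budget itself moves, and each allocation is compared with the optimum for its own budget. The answer, up to logarithmic factors, is the second row below.

| | $1\le\beta\le2$ | $2\le\beta\le3$ | $\beta\ge3$ |
|---|---|---|---|
| Constant budget (Fontaine et al.) | $T^{-\beta/2}$ | $T^{-1}$ | $T^{-1}$ |
| Moving budget | $T^{-\beta/(\beta+1)}$ | $T^{-\beta/3}$ | $T^{-1}$ |

The closest earlier work on moving budgets concerns the dark pool problem (Ganchev et al., 2009). Agarwal, Bartlett and Dama (2010) run exponentiated gradient on each unit of volume and obtain the rate $\sqrt{\ln K/T}$, even for adversarial rewards. Their bound does not improve with the regularity of the returns. Jalota, Sun and Azizan (2023) consider a varying demand when the decision maker posts prices rather than quantities, and obtain a rate close to $T^{-1/2}$.

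The problem is also related to online nonparametric regression, since the optimal allocation is a monotone function of the budget. Online isotonic regression has rate $T^{-2/3}$ (Kotłowski, Koolen and Malek, 2016). For $\rho$-uniformly convex losses and classes of entropy $1/\varepsilon$, Rakhlin and Sridharan (2015) obtain $T^{-\rho/(2\rho-1)}$, which is our first rate with $\rho=\beta/(\beta-1)$. These results use the whole loss function and its known curvature. We observe one noisy gradient and do not know $\beta$. Our rewards may also have linear pieces and several maximizers. The regime $T^{-\beta/3}$ lies beyond what uniform convexity can describe.

**Overview of the method and plan of the paper.** Section 2 presents the model. In Section 3 we maintain a decreasing estimate of each marginal return, and allocate as if these estimates were exact. They are chosen so that a population of bettors makes no net profit. This is the principle of defensive forecasting (Vovk, Takemura and Shafer, 2005), used here with specialists (Freund et al., 1997) and the product update of Cesa-Bianchi, Mansour and Stoltz (2007). It resembles a probabilistic bisection (Burnashev and Zigangirov, 1974) run at all prices at once.

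The analysis rests on one inequality, valid at every point of the graph of each marginal return. Integrating it over quantities gives the exponent $\beta/(\beta+1)$, and integrating it over prices gives $\beta/3$. We prove matching lower bounds, and show that the same algorithm recovers the first row of the table if the budget happens to be constant. Section 4 treats a large number of resources. The proofs are in the appendices.

## 2. Model and Assumptions

### 2.1 Problem setting

There are $K\ge2$ resources and $T\ge2$ stages. An allocation $x\in[0,1]^K$ yields the reward $F(x)=\sum_kf_k(x_k)$.

**Assumption 1.** Each $f_k:[0,1]\to\mathbb R$ is concave and differentiable, $f_k(0)=0$, and $g_k=f_k'$ takes values in $[0,1]$.

The marginal returns $g_k$ are therefore continuous and non-increasing. We do not require them to be Lipschitz.

At stage $t$, a nonempty compact convex set $X_t\subset[0,1]^K$ is revealed. It may depend on the past. The decision maker picks $x^t\in X_t$ and observes $Y_k^t=g_k(x_k^t)+\zeta_k^t$ for every $k$. The noise satisfies $|\zeta_k^t|\le1$ and is centered given the past, $X_t$ and $x^t$. The regret is
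$$R(T)=\frac1T\sum_{t=1}^Tr_{X_t}(x^t),\qquad\text{where } r_X(x)=\max_XF-F(x).$$
We speak of a *moving budget* when $X_t=\Delta(b_t)$ for some $b_t\in(0,1]$, where $\Delta(b)=\{x\ge0:\sum_kx_k=b\}$. General sets also cover unavailable resources and changing capacities.

### 2.2 The complexity class

The *slope* $s_X(x)$ is the least $s\ge0$ such that $F(y)-F(x)\le s\|y-x\|_1$ for all $y\in X$. It measures the gradient along feasible directions, and is at most 1.

**Definition.** Let $C,\beta\ge1$. A problem belongs to the class $\mathcal L(C,\beta)$ if
$$r_{X_t}(x)\le C\,s_{X_t}(x)^\beta\qquad\text{for all } t \text{ and all } x\in X_t.$$

Every problem is in $\mathcal L(K,1)$, and in $\mathcal L(2,1)$ if $X_t\subset\Delta(b_t)$.

We recall the condition of Fontaine et al. (2020). Place the $f_k$, padded with zero functions, at the leaves of a binary tree of depth $\lceil\log_2K\rceil$. Let $H_v(b)$ be the best reward obtainable with budget $b$ from the leaves below a node $v$. The *inductive Łojasiewicz inequality* with parameters $(c,\beta)$ requires that, for all siblings $v,v'$ and all $b\le1$, the function $\varphi(z)=H_v(z)+H_{v'}(b-z)$ satisfies $\max\varphi-\varphi\le c|\varphi'|^\beta$ on $[0,b]$.

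**Proposition 1.** *If the inductive Łojasiewicz inequality holds on one such tree with $c\ge1$, then every moving-budget problem with these rewards is in $\mathcal L(2^{\beta+1}Kc,\beta)$.*

The proof is in Appendix A. Since $\mathcal L(C,\beta)\subset\mathcal L(C,3)$ for $\beta\ge3$, we take $\beta\in[1,3]$ from now on. Our bounds are expressed through
$$\Phi(\delta)=\min\Big\{C^{\frac1{\beta+1}}\delta^{\frac\beta{\beta+1}},\ C\delta^{\frac\beta3}\Big\}.$$
The letter $\kappa$ denotes universal constants, and $\kappa_\beta$ denotes constants depending only on $\beta$.

## 3. Stochastic Gradient Feedback with Moving Constraints

### 3.1 Description of the algorithm

Fix a resource $k$. To each point $(a,\mu)\in[0,1]^2$ we attach two bettors, with capitals $w_k^+(a,\mu)>0$ and $w_k^-(a,\mu)>0$. The first believes that $g_k(a)\ge\mu$, and the second that $g_k(a)\le\mu$.

Suppose that we allocate $x$ and forecast the marginal return $\lambda$, which we call a *price*. A bettor plays only if his belief contradicts this forecast by monotonicity. The signed stakes are
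$$\phi^+_{x,\lambda}(a,\mu)=(\mu-\lambda)_+\mathbf 1\{a>x\},\qquad\phi^-_{x,\lambda}(a,\mu)=-(\lambda-\mu)_+\mathbf 1\{a<x\},$$
and the net stake is
$$S_k(x,\lambda)=\int_{[0,1]^2}\big(w_k^+\phi^+_{x,\lambda}+w_k^-\phi^-_{x,\lambda}\big).$$

When one variable is fixed in $(0,1)$, $S_k$ is continuous and strictly decreasing in the other, and goes from positive to negative values. Moreover $S_k(0,1)=S_k(1,0)=0$. Hence there is a continuous decreasing bijection $\hat g_k$ of $[0,1]$ such that $S_k(x,\hat g_k(x))=0$ for all $x$.

> **Algorithm 1.** Set $w_k^\pm\equiv1$ for all $k$. At each stage $t$:
> 1. Compute the functions $\hat g_k$ from the current capitals.
> 2. Play the maximizer $x^t$ of $\sum_k\int_0^{x_k}\hat g_k$ over $X_t$.
> 3. Set $\lambda_k^t=\hat g_k(x_k^t)$, observe $Y_k^t$, and multiply $w_k^\pm$ by $1+\frac18(Y_k^t-\lambda_k^t)\,\phi^\pm_{x_k^t,\lambda_k^t}$.

The multipliers lie in $[3/4,5/4]$. Since the net stake vanishes, the total capital $\int(w_k^++w_k^-)$ always equals 2. After $t$ stages, the capitals are polynomials in $\mu$ on each of at most $(t+1)^2$ rectangles, so $S_k$ is explicit.

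Put $\varepsilon=1/(KT)$ and $\Lambda=160\ln(KT)$, and define
$$e_k^+(a;x,\lambda)=(g_k(a)-\lambda-\varepsilon)_+\mathbf 1\{a\ge x+\varepsilon\},$$
$$e_k^-(a;x,\lambda)=(\lambda-g_k(a)-\varepsilon)_+\mathbf 1\{a\le x-\varepsilon\}.$$
The first error is positive when the unit at position $a$ is left out although it is worth more than the price. The second is positive when it is bought although it is worth less.

**Lemma 2.** *Let step 2 be replaced by any rule that chooses $x^t\in[0,1]^K$ before $Y^t$ is observed. With probability at least $1-\varepsilon$, for all $k$, all $a\in[0,1]$ and both signs,*
$$\sum_{t=1}^Te_k^\pm(a;x_k^t,\lambda_k^t)^2\le\Lambda.\tag{1}$$

This is the only probabilistic step in our upper bounds. It is proved in Appendix B.1.

### 3.2 Analysis of the regret

**Theorem 3.** *On every problem in $\mathcal L(C,\beta)$, Algorithm 1 satisfies*
$$\mathbb ER(T)\le\kappa\,\Phi\Big(\frac{K\ln(KT)}T\Big).$$

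The algorithm uses none of $C$, $\beta$ and $T$. Under Assumption 1 alone, its regret is $O\big(K\sqrt{\ln(KT)/T}\big)$ for every sequence of convex sets. For $\beta=3$, its cumulative regret is $O(CK\ln(KT))$. The proof is in Appendices B.2 and B.3.

### 3.3 Lower bounds

**Theorem 4.** *For each $\beta\in[1,3]$ there are constants $C_\beta,c_\beta>0$ such that the following holds for all $C\ge C_\beta$, all $K,T$ and every algorithm.*

1. *Some moving-budget problem in $\mathcal L(C,\beta)$ has*
$$\mathbb ER(T)\ge c_\beta\min\{T^{-1/2},\Phi(1/T)\}.$$
*For $K=2$, its rewards also satisfy the inductive Łojasiewicz inequality with parameters $(C,\beta)$.*
2. *If $T\ge K$, some problem in $\mathcal L(C,\beta)$ in which each $X_t$ is a face of some $\Delta(b_t)$ has*
$$\mathbb ER(T)\ge c_\beta\min\{\sqrt{K/T},\Phi(K/T)\}.$$

These problems are also in $\mathcal L(2,1)$, so Theorem 3 matches both terms of the minimum. The second item therefore determines the minimax regret jointly in $C$, $K$ and $T$, up to a logarithm, when the budget and the set of available resources both vary.

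The construction, given in Appendix C, uses i.i.d. feasible sets and i.i.d. noise. Its rewards are smooth for $\beta\le2$, and only continuously differentiable for $\beta>2$. It also explains the two regimes. We hide $n$ independent decisions, each concerning a quantity $h\approx\eta^{\beta-1}$ and a price difference $\eta\approx\sqrt{n/T}$. They must fit on both axes, so $nh\lesssim1$ and $n\eta\lesssim1$. Quantities run out first when $\beta<2$, and prices run out first when $\beta>2$.

### 3.4 The specific case of few distinct budgets

**Theorem 5.** *Consider a moving-budget problem in $\mathcal L(C,\beta)$ whose budgets take at most $n$ distinct values. For $\beta\neq2$, Algorithm 1 satisfies*
$$\mathbb ER(T)\le\kappa_\beta\,C\Big(\frac{nK\ln(KT)}T\Big)^{\min(\beta,2)/2}.$$
*For $\beta=2$, the same bound holds with an additional factor $\ln T$.*

The proof is in Appendix B.4. With $n=1$ we recover the exponents of Fontaine et al. (2020). The power of the logarithm no longer depends on $K$, although Proposition 1 leads to a larger power of $K$ than theirs.

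## 4. A Moving Budget and Many Resources

By Theorem 4, the factor $K$ is necessary when resources come and go. If only the budget moves, it can be removed from the first branch of $\Phi$.

**Theorem 6.** *On every moving-budget problem in $\mathcal L(C,\beta)$, Algorithm 2 below satisfies*
$$\mathbb ER(T)\le\kappa\,C^{\frac1{\beta+1}}\Big(\frac{\ln K\,\ln(KT)}T\Big)^{\frac\beta{\beta+1}}.$$
*On such problems it also satisfies Theorems 3 and 5, with $\ln(KT)$ replaced by $\ln K\ln(KT)$.*

For $\beta\le2$, this matches the first item of Theorem 4 up to logarithmic factors, for every $K$.

### 4.1 The algorithm with caps

The factor $K$ in the first branch of Theorem 3 comes from integrating (1) over $K$ unit intervals. But a unit can only be bought by mistake if it is bought at least once. We therefore put a cap on each resource, and double it in rent-or-buy fashion once it has been binding for long enough.

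> **Algorithm 2.** Input: $T$. Set $w_k^\pm\equiv1$, caps $u_k=1/K$ and counters $q_k=0$. At each stage $t$:
> 1. Compute the functions $\hat g_k$ from the current capitals.
> 2. Choose $\lambda^t\in[0,1]$ such that the amounts $x_k^t=\min\{u_k,\hat g_k^{-1}(\lambda^t)\}$ sum to $b_t$. Play $x^t$.
> 3. Perform step 3 of Algorithm 1.
> 4. Add $(\lambda_k^t-\lambda^t)^2$ to $q_k$. If $q_k\ge7\Lambda$, double $u_k$ and reset $q_k$ to 0.

The price $\lambda^t$ exists by continuity, since the sum is at least 1 at price 0 and vanishes at price 1.

### 4.2 Main ideas of the proof of Theorem 6

Let $D=\lceil\log_2K\rceil$. A cap doubles at most $D$ times, so (1) remains true for the common price $\lambda^t$, up to a factor of order $D$. The main point is that the caps stay small in total.

**Proposition 7.** *On the event of Lemma 2, the final caps satisfy $\sum_ku_k\le77D$.*

An unnecessary doubling requires many stages at which the common price is too low, and such stages are rare. Moreover, each of them can only advance caps of total size at most 1, because a binding cap is paid for out of the budget. The details are in Appendix D.

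## 5. Conclusion

We have determined, up to logarithmic factors, the regret of resource allocation with a moving budget for every Łojasiewicz exponent. Compared with a constant budget, the exponent of $T$ is strictly worse exactly when $1<\beta<3$. We have not shown that the logarithmic factors are necessary. We also leave open whether the factor $K$ can be removed from the rate $T^{-\beta/3}$ when only the budget moves.

## Appendix A. The complexity class: proof of Proposition 1

Fix $x\in\Delta(b)$, and let
$$\lambda^+=\max_kg_k(x_k),\qquad\lambda^-=\min_{k:\,x_k>0}g_k(x_k).$$
Moving a small amount between two resources that attain these values shows that $\lambda^+-\lambda^-\le2s_{\Delta(b)}(x)$.

Let $x(v)$ be the amount that $x$ gives to the leaves below $v$, and let $y$ be an optimal division of $x(v)$ among these leaves. By the optimality conditions and the envelope theorem, $H_v'(x(v))$ is the largest of the values $g_k(y_k)$, and it equals $g_k(y_k)$ whenever $y_k>0$.

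If $x(v)=0$, this gives $H_v'(0)\le\lambda^+$. If $x(v)>0$, some leaf has $y_k\ge x_k$ with $y_k>0$, and some leaf has $x_k\ge y_k$ with $x_k>0$. By monotonicity, $H_v'(x(v))\in[\lambda^-,\lambda^+]$ in that case.

The gap $r_{\Delta(b)}(x)$ is the telescoping sum, over the fewer than $2K$ inner nodes $p$ with children $v,v'$, of the terms
$$H_p(x(p))-H_v(x(v))-H_{v'}(x(v')).$$
Name the children so that $H_v'(x(v))\ge H_{v'}'(x(v'))$. If $x(v')=0$, the split is optimal and the term vanishes. Otherwise the two derivatives differ by at most $\lambda^+-\lambda^-$, and the term is at most $c\,(2s_{\Delta(b)}(x))^\beta$. ∎

## Appendix B. Analysis of Algorithm 1

### B.1 Proof of Lemma 2

Fix $k$ and omit it from the notation. The bettors whose beliefs are true form the sets $U^+=\{\mu\le g(a)\}$ and $U^-=\{\mu\ge g(a)\}$, whose areas sum to 1.

Consider such a bettor, with stake $\phi_t$ at stage $t$. Monotonicity of $g$ gives $\phi_t\,(g(x^t)-\lambda^t)\ge\phi_t^2$. Put $y_t=\phi_t(Y^t-\lambda^t)/8$, so that $|y_t|\le1/4$. Let $\mathbb E_t$ denote the expectation given everything known just before $Y^t$ is observed. Since $\mathbb E_t(Y^t-\lambda^t)^2\le2$,
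$$\mathbb E_t\frac1{1+y_t}\le1-\mathbb E_ty_t+2\,\mathbb E_ty_t^2\le1-\frac{\phi_t^2}{16}\le\exp\Big(-\frac{\phi_t^2}{16}\Big).$$
Let $V=\sum_t\phi_t^2$, and let $w=\prod_t(1+y_t)$ be the final capital. Iterating gives $\mathbb E[\exp(V/16)/w]\le1$.

We have $2\exp(V/32)\le w+\exp(V/16)/w$, and the total capital is 2. Therefore
$$\mathbb E\sum_\pm\int_{U^\pm}\exp(V/32)\le\frac32 .$$
By Markov's inequality, with probability at least $1-\varepsilon$, these integrals are at most $2K/\varepsilon$ for all resources simultaneously.

Now take any $a$ such that $E=\sum_te^+(a;x^t,\lambda^t)^2$ is positive. Then $a\ge\varepsilon$ and $g(a)>\varepsilon$, so the square $(a-\varepsilon,a)\times(g(a)-\varepsilon,g(a))$ lies in $U^+$. On this square, $\phi_t\ge e^+(a;x^t,\lambda^t)$ for every $t$. Hence $\varepsilon^2\exp(E/32)\le2K/\varepsilon$, that is,
$$E\le32\ln(2K^4T^3)\le\Lambda.$$
For $e^-$, use the square $(a,a+\varepsilon)\times(g(a),g(a)+\varepsilon)$. ∎

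Since $R(T)\le K$, the event on which (1) fails contributes at most $1/T$ to $\mathbb ER(T)$. Terms of order $1/T$ are absorbed in all our upper bounds because $C\ge1$. In proving them, we may therefore assume (1).

### B.2 From prices to regret

The next lemma uses the penalization argument of Ekeland (1974).

**Lemma 8.** *Suppose that $r_X\le Cs_X^\beta$ on $X$. Let $x\in X$ and $\lambda\in[0,1]^K$ satisfy $\langle\lambda,y-x\rangle\le0$ for all $y\in X$. Put $e_k(a)=e_k^+(a;x_k,\lambda_k)+e_k^-(a;x_k,\lambda_k)$. For every $\eta\ge0$ there is $z\in X$ such that*
$$r_X(x)\le C(2\eta+2\varepsilon)^\beta+\frac2T+2\sum_k\int_{I_k}(e_k(a)-\eta)_+\,da,$$
*where $I_k$ is the interval with endpoints $x_k$ and $z_k$.*

*Proof.* Let $z$ maximize $F-2(\eta+\varepsilon)\|\cdot-x\|_1$ over $X$. The triangle inequality gives $s_X(z)\le2\eta+2\varepsilon$, so $r_X(z)\le C(2\eta+2\varepsilon)^\beta$.

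Let $G=F(z)-F(x)$. The choice of $z$ gives $(\eta+\varepsilon)\|z-x\|_1\le G/2$. The hypothesis on $\lambda$ gives
$$G\le\sum_k\int_{x_k}^{z_k}(g_k-\lambda_k)\le K\varepsilon+(\eta+\varepsilon)\|z-x\|_1+\sum_k\int_{I_k}(e_k-\eta)_+ ,$$
where the term $K\varepsilon=1/T$ accounts for the points within $\varepsilon$ of $x_k$. We conclude by solving for $G$ and using $r_X(x)=r_X(z)+G$. ∎

The hypothesis on $\lambda$ holds for the prices $(\lambda_k^t)_k$ of Algorithm 1, by first-order optimality. On $\Delta(b)$ it also holds for every constant vector.

### B.3 Proof of Theorem 3

Let $\delta=K\Lambda/T$, and let $e_{k,t}$ be the function $e_k$ of Lemma 8 at stage $t$.

*Integration over quantities.* The errors $e_k^+$ and $e_k^-$ have disjoint supports, so (1) gives $\sum_{t,k}\int_0^1e_{k,t}^2\le2K\Lambda$. Since $(e-\eta)_+\le e^2/(4\eta)$, Lemma 8 yields, for $\eta\ge\varepsilon$,
$$R(T)\le C(4\eta)^\beta+\frac\delta\eta+\frac2T.\tag{2}$$
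This also holds for $0<\eta<\varepsilon$, because then $\delta/\eta\ge K$. Choosing $4\eta=(\delta/C)^{1/(\beta+1)}$ gives
$$R(T)\le5C^{\frac1{\beta+1}}\delta^{\frac\beta{\beta+1}}+\frac2T.$$

*Integration over prices.* Define
$$a_k^+(\mu)=\max\{a:g_k(a)\ge\mu\},\qquad a_k^-(\mu)=\min\{a:g_k(a)\le\mu\},$$
with the values 0 and 1 respectively when the set is empty. Let $M_t=\max_{k,a}e_{k,t}(a)$.

Suppose that $M_t=e_k^+(a;x_k^t,\lambda_k^t)>0$. For $v\in(0,M_t]$ and $\mu=\lambda_k^t+\varepsilon+v$, we have $a_k^+(\mu)\ge a$, and hence $e_k^+(a_k^+(\mu);x_k^t,\lambda_k^t)\ge v$. The other sign is symmetric. In all cases,
$$\frac{M_t^3}3\le\sum_k\sum_\pm\int_0^1e_k^\pm\big(a_k^\pm(\mu);x_k^t,\lambda_k^t\big)^2\,d\mu .$$
Summing over $t$ and using (1), we get $\frac1T\sum_tM_t^3\le6\delta$.

Apply Lemma 8 at stage $t$ with $\eta=M_t$, so that the integrals vanish. As $\beta\le3$ and $\varepsilon\le\delta^{1/3}$, the inequalities of Jensen and Minkowski give
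$$R(T)\le\frac2T+C\big(2(6\delta)^{1/3}+2\varepsilon\big)^\beta\le\frac2T+6^\beta C\delta^{\beta/3}.\qquad∎$$

### B.4 Proof of Theorem 5

On $\Delta(b_t)$, all the prices $\lambda_k^t$ equal the solution $\lambda^t$ of $\sum_k\hat g_k^{-1}(\lambda)=b_t$.

Fix $\eta\ge4\varepsilon$, a budget $b$, and an optimum $x^\star\in\Delta(b)$. Let $\lambda^\star=\max_kg_k(x_k^\star)$, so that $g_k(x_k^\star)=\lambda^\star$ whenever $x_k^\star>0$. Consider a stage with budget $b$ whose gap exceeds $C(4\eta)^\beta+2/T$.

The gap is at most $\sum_k(x_k^\star-x_k^t)_+=\sum_k(x_k^t-x_k^\star)_+$. So there are $i,j$ with $x_i^\star\ge x_i^t+\varepsilon$ and $x_j^\star\le x_j^t-\varepsilon$, and
$$\max\big\{e_i^+(x_i^\star;x_i^t,\lambda^t),\,e_j^-(x_j^\star;x_j^t,\lambda^t)\big\}\ge|\lambda^t-\lambda^\star|-\varepsilon .$$
Next, Lemma 8 with the constant price $\lambda^\star$ provides $k$, $a$ and a sign such that $e_k^\pm(a;x_k^t,\lambda^\star)>\eta$. For this resource and this sign,
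$$e_k^\pm\big(a_k^\pm(\lambda^\star\pm\eta);x_k^t,\lambda^t\big)\ge\eta-|\lambda^t-\lambda^\star|-\varepsilon .$$

These two displays involve at most $4K$ triples (resource, point, sign), which depend only on $b$ and $\eta$. At least one of them has error at least $\eta/2-\varepsilon\ge\eta/4$. By (1), there are at most $64K\Lambda/\eta^2$ such stages per budget.

The proportion of all stages with gap above $C(4\eta)^\beta+2/T$ is thus at most $64n\delta/\eta^2$. This bound is trivial for $\eta<4\varepsilon$. Since all gaps are at most $C$,
$$R(T)\le\frac2T+4^\beta C\int_0^{1/4}\beta\eta^{\beta-1}\min\Big\{1,\frac{64n\delta}{\eta^2}\Big\}\,d\eta .$$
The integral is at most $\kappa_\beta(n\delta)^{\beta/2}$ for $\beta<2$, at most $\kappa n\delta\ln T$ for $\beta=2$, and at most $\kappa_\beta n\delta$ for $\beta>2$. ∎

## Appendix C. Proof of Theorem 4

We use Assouad's method (see Yu, 1997). The problem consists of $m$ pairs of resources, with $m=1$ for the first item and $m=\lfloor K/2\rfloor$ for the second. Any remaining resource has zero reward. Let $N=T/m$ and $c=C/C_\beta\ge1$, where $C_\beta$ is fixed in C.2.

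### C.1 Construction of a pair

For an integer $J\ge0$, put
$$\eta=2^{-J-5},\qquad h=\tfrac14\min\{1,c\,2^{-(\beta-1)J}\},$$
and let $n$ be the largest power of two not exceeding $\min\{2^J,1/(4h)\}$. Choose the least $J$ such that $4^Jn\ge N$. Increasing $J$ by one multiplies $n$ by at most 4, so $4^Jn\le16N$.

If $h=1/4$, then $n=1$ and $4^J\le16N$. Otherwise $\eta h=2^{-7}c\,2^{-\beta J}$, and there are two cases. Either $n=2^J$, which gives $8^J\le16N$, or $n>1/(8h)$, which gives $2^{(\beta+1)J}\le32cN$. In all cases,
$$\eta h\ge\kappa^{-1}\min\Big\{N^{-\frac12},\ cN^{-\frac\beta3},\ c^{\frac1{\beta+1}}N^{-\frac\beta{\beta+1}}\Big\}.\tag{3}$$

Let $p_j=1-j/(4n)$ for $1\le j\le n$. These points are multiples of $\eta$ and lie at least $8\eta$ apart. We call $[p_j-\eta,p_j+\eta]$ the $j$-th *cell*. For $\theta\in\{\pm1\}^n$, define two probability measures on $[0,1]$ by
$$\nu_1=\rho_1+h\sum_j\delta_{p_j+\theta_j\eta},\qquad\nu_2=\rho_2+h\sum_j\delta_{p_j-\theta_j\eta}.$$
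We call these Dirac masses the *signal atoms*. The measures $\rho_i$ have mass $1-nh\ge3/4$ and are chosen as follows.

- If $\beta\le2$, both are multiples of the Lebesgue measure.
- If $\beta>2$, then for each $l>J+5$ with $l\equiv i\pmod 2$, the measure $\rho_i$ has a *fine atom* of mass $\xi2^{-l(\beta-1)}$ at every odd multiple of $2^{-l}$ in $[0,1]$. These masses are summable because $\beta>2$. We take $\xi\in(0,1]$ small enough that they total at most $h/4$. The rest of $\rho_i$ is a *heavy atom* at $i/4$.

In both cases, $\rho_i$ has full support, gives mass at most $h/4$ to each cell, and gives mass at most $1/4$ to each of $[0,1/4)$ and $(3/4,1]$.

Let $g_i$ be the non-increasing function that maps the Lebesgue measure to $\nu_i$, and let $f_i(x)=\int_0^xg_i$. Full support makes $g_i$ continuous, so Assumption 1 holds. For $\beta\le2$, $g_i$ is $4/3$-Lipschitz.

### C.2 The Łojasiewicz inequality

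We claim that, for some $\kappa_\beta\ge1$ and every closed interval $I\subset[0,1]$ of length $\ell>0$,
$$\min\{\nu_1(I),\nu_2(I)\}\le\kappa_\beta\,c\,\ell^{\beta-1}.\tag{4}$$

First suppose that $\ell\ge\eta$. The signal atoms of either measure in $I$ have mass at most $4nh\ell+2h$. We have $4h\le c(32\eta)^{\beta-1}$, and $4nh\le\min\{1,c(32\eta)^{\beta-2}\}$. Using the first term of this minimum for $\beta\le2$ and the second for $\beta>2$, this mass is at most $\kappa c\ell^{\beta-1}$.

Let $\beta\le2$. Then $\rho_i(I)\le\ell\le\ell^{\beta-1}$. If $\ell<\eta$, one of the two measures has no signal atom in $I$. This proves (4) for $\beta\le2$.

Let $\beta>2$. The fine atoms in $I$ with $2^{-l}\le\ell$ have total mass at most
$$\sum_{l:\,2^{-l}\le\ell}2\ell\,2^l\,2^{-l(\beta-1)}\le\kappa_\beta\ell^{\beta-1}.$$
If $\ell<\eta$, all other atoms of the two measures occupy distinct points of a dyadic grid with mesh larger than $\ell$. One measure therefore has none of them in $I$. If $\eta\le\ell<1/4$, all fine and signal atoms have been counted, and $I$ misses one of the heavy atoms. If $\ell\ge1/4$, the claim is trivial. This proves (4).

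Now divide any budget within the pair, with a positive gap and, say, $g_1(x_1)>g_2(x_2)$. An optimum has the form $(x_1+d,x_2-d)$, with $d>0$ and $g_1(x_1+d)\ge g_2(x_2-d)$. Let $I=[g_2(x_2),g_1(x_1)]$, of length $\ell$. Both $g_1$ on $[x_1,x_1+d]$ and $g_2$ on $[x_2-d,x_2]$ take values in $I$. Hence $d\le\min_i\nu_i(I)$, and the gap is at most
$$d\ell\le\kappa_\beta c\,\ell^\beta.$$
This is the inductive inequality for two resources. It is also our inequality with constant $2^\beta\kappa_\beta c$, since $\ell$ is at most twice the slope.

In the first item, an allocation may also use a resource with zero reward. One of $x_1,x_2$ is at most $1/2$, and $g_i(1/2)\ge1/4$. The slope is then at least $1/8$, while the gap is at most 1. Taking $C_\beta=8^\beta\kappa_\beta$ therefore places all the problems below in $\mathcal L(C,\beta)$.

### C.3 Reduction to testing

Let $\alpha_{ij}=\nu_i((p_j+\eta,1])$, and let $A_{ij}$ be the interval that starts at $\alpha_{ij}$ and whose length is the $\nu_i$-mass of cell $j$. These intervals do not depend on $\theta$, do not contain 0, and are disjoint for fixed $i$. Flipping $\theta_j$ changes $g_i$ only on $A_{ij}$, and by at most $2\eta$.

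To cell $j$ we associate the budget
$$B_j=\alpha_{1j}+\alpha_{2j}+h\le\tfrac12+2nh\le1 .$$
Write a division of $B_j$ as $(\alpha_{1j}+z,\ \alpha_{2j}+h-z)$. The reward is concave in $z$. Its derivative equals $2\eta$ on $[0,3h/4]$ if $\theta_j=1$, and $-2\eta$ on $[h/4,h]$ if $\theta_j=-1$. The gap is therefore at least $\eta h/2$ unless $x_1-\alpha_{1j}-h/2$ has the sign of $\theta_j$. Giving part of $x_2$ to a resource with zero reward can only increase the gap.

Give each pair its own signs, so that there are $mn$ cells in all, and draw the signs uniformly. At each stage, draw a cell uniformly and independently, and announce its budget. In the second item, only the pair containing this cell is available. The noise variables are independent, with density $p(y)=\cos^2(\pi y/2)$ on $[-1,1]$.

We have $\int((\sqrt p)')^2=\pi^2/4$. Two translates of $p$ at distance at most $2\eta$ thus have Hellinger affinity at least $\gamma=1-\pi^2\eta^2/2$.

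Condition on the internal randomness of the algorithm. Let $P_\theta$ be the law of the whole history, and let $\theta^j$ be $\theta$ with the sign of cell $j$ flipped. Let $N_j$ count the observations made in the two intervals $A_{ij}$ of this cell, so that $\sum_jN_j\le2T$. Put $M=\lfloor8N/n\rfloor$.

Let $Q$ be the law under which the first $M$ of these observations follow $\theta^j$ and all other observations follow $\theta$. Along any history, at most $M$ conditional laws differ between $P_\theta$ and $Q$. By backward induction their affinity is at least $\gamma^M$, so
$$\mathrm{TV}(P_\theta,Q)\le\sqrt{1-\gamma^{2M}}\le\pi\eta\sqrt M\le\pi\sqrt{8/1024}<\tfrac13 .$$
Coupling the noise gives $\mathrm{TV}(Q,P_{\theta^j})\le P_{\theta^j}(N_j>M)$. By Markov's inequality, this probability averages to at most $1/4$ over $j$ and $\theta$. Hence $\mathrm{TV}(P_\theta,P_{\theta^j})$ averages to at most $2/3$.

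The cell drawn at stage $t$ is independent of the past. Its sign is therefore guessed wrongly with probability at least $(1-2/3)/2=1/6$. So $\mathbb ER(T)\ge\eta h/12$ on average over $\theta$, and hence for some $\theta$. Inequality (3) concludes the proof. ∎

## Appendix D. Analysis of Algorithm 2

We assume (1). Let $\pi_k^t=\lambda_k^t-\lambda^t$. This quantity is nonnegative, and it vanishes unless $x_k^t=u_k<1$.

A *phase* of resource $k$ is a maximal period during which its cap is constant. At most $D$ phases have a cap below 1, so $\sum_t(\pi_k^t)^2\le D(7\Lambda+1)$. Replacing $\lambda_k^t$ by $\lambda^t$ increases $e_k^+$ by at most $\pi_k^t$, and does not increase $e_k^-$. Thus, for all $k$ and $a$,
$$\sum_te_k^+(a;x_k^t,\lambda^t)^2\le2\Lambda+2D(7\Lambda+1)\le17D\Lambda,\qquad\sum_te_k^-(a;x_k^t,\lambda^t)^2\le\Lambda.\tag{5}$$
Appendices B.3 and B.4 now apply with the common price $\lambda^t$ and with $17D\Lambda$ in place of $\Lambda$. This proves the last sentence of Theorem 6.

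For the rest of the analysis, let $\bar x$ maximize $F$ over $\{x\in[0,1]^K:\sum_kx_k=2\}$. There is a multiplier $\bar\lambda\in[0,1]$ such that $g_k(a)\ge\bar\lambda$ for $a<\bar x_k$ and $g_k(a)\le\bar\lambda$ for $a>\bar x_k$.

### D.1 Proof of Proposition 7

Let $d_t=(\bar\lambda-\lambda^t-\varepsilon)_+$. The set $\{(k,a):x_k^t+\varepsilon\le a<\bar x_k\}$ has total length at least $2-1-K\varepsilon\ge1/2$. On this set, $e_k^+(a;x_k^t,\lambda^t)\ge d_t$. Integrating (5) over $\{(k,a):a<\bar x_k\}$, which has length 2, gives
$$\sum_td_t^2\le68D\Lambda.\tag{6}$$

Call a doubling of a cap $u$ of resource $k$ *unnecessary* if $u>2\bar x_k$. The other doublings add at most $4\bar x_k$ to this cap, hence at most 8 to the sum of the caps.

Consider a phase that ends with an unnecessary doubling of $u$, and let $P$ be the set of its stages with $\pi_k^t>0$. For $t\in P$ we have $x_k^t=u$. Also $u/2\le u-\varepsilon$ and $g_k(u/2)\le\bar\lambda$. Therefore
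$$\pi_k^t\le e_k^-(u/2;x_k^t,\lambda_k^t)+d_t+2\varepsilon .$$
Squaring, summing over $P$ and using (1), we obtain
$$7\Lambda\le3\Lambda+3\sum_{t\in P}d_t^2+12T\varepsilon^2 .$$
Since $12T\varepsilon^2\le\Lambda$, this gives $\sum_{t\in P}d_t^2\ge\Lambda$. The increase $u$ of the cap is thus at most $\Lambda^{-1}\sum_{t\in P}x_k^td_t^2$.

The phases of a resource are disjoint, and $\sum_kx_k^t\le1$. By (6), the unnecessary doublings add at most $68D$ in total. The caps initially sum to 1, so their final sum is at most $9+68D\le77D$. ∎

### D.2 Proof of Theorem 6

Fix $\eta\ge\varepsilon$, and apply Lemma 8 at stage $t$ with the constant price $\lambda^t$. All errors below are taken at this price, and $u_k$ denotes the final cap. The intervals $I_k$ to the left of $x_k^t$ lie in $[0,u_k]$. For those to the right, put
$$Z=\{(k,a):x_k^t<a<z_k\},\qquad W=\{(k,a):x_k^t<a<\bar x_k\}.$$

The set $Z$ has length at most 1, and $W$ has length at least 1. Moreover, $g_k(a)\le\bar\lambda$ almost everywhere on $Z\setminus W$, while $g_k(a)\ge\bar\lambda$ on $W$. With $\psi(k,a)=(g_k(a)-\lambda^t-\varepsilon-\eta)_+$, it follows that
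$$\int_Z(e^+-\eta)_+\le\int_Z\psi\le\int_W\psi\le K\varepsilon+\int_W(e^+-\eta)_+ .$$
The gap at stage $t$ is therefore at most
$$C(4\eta)^\beta+\frac4T+\frac1{2\eta}\sum_k\left(\int_0^{\bar x_k}e_k^+(a;x_k^t,\lambda^t)^2\,da+\int_0^{u_k}e_k^-(a;x_k^t,\lambda^t)^2\,da\right).$$

By (5) and Proposition 7, these integrals sum over $k$ and $t$ to at most $(34+77)D\Lambda$. Hence
$$R(T)\le C(4\eta)^\beta+\frac{56D\Lambda}{\eta T}+\frac4T .$$
This is trivial for $0<\eta<\varepsilon$, so it holds for all $\eta>0$. Optimizing over $\eta$ as in (2) completes the proof. ∎
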